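# The Price of Determinism: Exponential Spike Cost in Clockless Charge-Conserving Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Charge-conserving spiking neural networks reproduce quantized networks exactly, whatever the timing of their spikes. We show that this exactness cannot in general be combined with a timing-independent guarantee of low energy. We give an explicit monotone function on $n$ inputs that costs $O(n)$ spikes per input event with synchronization. Without synchronization, every charge-conserving network that computes it on signed event streams, and raises no false alarms, needs $2^{n^{\Omega(1)}}$ spikes per event in the worst case. The bound is unconditional and allows any size, real weights, inhibition and recurrence. For networks that move charge in unit quanta, we determine the worst-case cost exactly. Such networks achieve polynomial cost for precisely the functions that have polynomial-size comparator circuits.

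## 1 Introduction

Spiking neural networks (SNNs) are attractive because they spend energy only when something happens. Yan et al. (2026) showed that they can also be exact. If neurons conserve charge, the terminal output of an acyclic network is independent of delays, and every quantized artificial neural network (QANN) can be realized in this way. This suggests running deep networks on event-driven hardware with no clock and no loss of accuracy.

The benefit depends on how many spikes are emitted. Yan et al. observe that the aggregate input does not bound this number, since an input may rise and fall many times. One would still hope for a cost proportional to the number of input *events*. This leads to our question: **can every efficiently computable function be computed without a clock, using a moderate number of spikes per input event?**

A particular network can fail for a simple reason. In a chain where each neuron takes the OR of two delayed copies of its predecessor, one pulse can double at every layer. That chain computes the identity, however, and a single synapse would do better. The real issue is whether a *function* can force such behavior on every network that computes it. We prove that it can.

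Our contributions are the following.

- **An unconditional exponential lower bound (Theorem 4.4).** An explicit function with a linear-size excitatory network costs exponentially many spikes per event in every network that computes it without false alarms. For acyclic networks, the bound holds even for almost every choice of fixed synaptic delays (Proposition 4.5).
- **An exact formula for spike cost (Theorem 5.1).** When charge moves in unit quanta, a backward recursion gives the worst-case number of spikes per event.
- **A correspondence with comparator circuits (Theorem 5.2).** In the same setting, and with false alarms allowed, the least cost of a function is polynomially equivalent to its comparator circuit size, up to factors polynomial in $n$.

## 2 Related Works

**Charge conservation and spike counts.** We use the ST-BIF neuron (You et al., 2025) in the continuous-time form of Yan et al. (2026), whose theorems concern terminal outputs. Uchizawa et al. (2006) study the number of active gates in a threshold circuit. Guo et al. (2026) and Wang (2026) bound spiking activity by the information that must be represented. The cost studied here comes from transients, and it is exponential for a one-bit output.

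**Glitches and hazards.** Repeated switching caused by delays is a classical concern in circuit design (Aggarwal et al., 1988; Kissin, 1991). Najm and Zhang (1995) and Brzozowski and Ésik (2003) bound or count the transitions of a given circuit. Our range computation is a multi-level version of ternary simulation (Eichelberger, 1965; Brzozowski and Seger, 1987). Ikenmeyer et al. (2019) prove size lower bounds by reducing hazard-free computation to monotone computation, and we use the absence of false alarms in the same way. Our hard function has small monotone circuits, so size bounds cannot yield our result. We know of no earlier superpolynomial bound on transient activity that applies to every network for such a function.

**Communication and proof complexity.** Hrubeš (2020) related Boolean complexity to the nonnegative rank of a distance matrix shifted by a small constant. We derive an approximate decomposition of such a matrix from spike dynamics. To rule it out, we adapt the amplification argument that Göös et al. (2022) used for Sherali–Adams coefficients. We combine it with index-gadget lifting (Raz and McKenzie, 1999; Göös et al., 2017) and the approximation of rectangles by juntas (Göös et al., 2016; Kothari et al., 2017). These techniques are theirs; we prove the versions we need.

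**Comparator circuits.** Mayr and Subramanian (1992) studied the class CC as a model of computation without fan-out; see also Cook et al. (2014). Robere et al. (2016) proved exponential lower bounds for monotone comparator circuits. We do not know how to simulate real-weight neurons by comparators at the required cost, so Theorem 4.4 takes a different route.

## 3 Spike Cost of Charge-Conserving SNNs

### 3.1 Neurons, Synapses and Runs

A network has $n$ inputs and finitely many neurons, together called *nodes*. Node $j$ has an integer *level* $\kappa_j$. The level of input $k$ is a bit $x_k$.

**Neurons.** Neuron $i$ has a bounded nondecreasing activation $\phi_i:\mathbb R\to\mathbb Z$ with $\phi_i(0)=0$. If it has received net charge $z_i$, its *target* is $\phi_i(z_i)$.

**Synapses.** A synapse $e:j\to i$ leads from a node to a neuron. Cycles, loops and parallel synapses are allowed. Every unit change of $\kappa_j$ enters a first-in first-out queue on $e$, and $v_e$ denotes the sum of the changes delivered so far. The received charge is
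$$z_i=\sum_{e\text{ into }i}\psi_e(v_e),$$
where $\psi_e:\mathbb Z\to\mathbb R$ is monotone and $\psi_e(0)=0$. The sign $s_e$ is $+$ if $\psi_e$ is nondecreasing, and $-$ otherwise.

**Runs.** A *run* starts with zero levels and empty queues and consists of finitely many moves of three kinds:

1. an *input event* flips an input;
2. a *delivery* removes the oldest change from one queue and updates $v_e$;
3. a *spike* moves the level of a neuron one step toward its target.

A state is *silent* if all queues are empty and all neurons are at their targets.

This is the realization in Section 5.1 of Yan et al. (2026), with monotone readout $\sigma$ and coordinates centered at the resting state. In their notation, $\kappa_i$ indexes the discharge level $Q$, and conservation gives $z_i=Q+CV$. The target indexes the decoded level $\mathcal D(z_i)$, and $\psi_e(v)=W_{ij}(\sigma(Q_v)-\sigma(Q_0))$.

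For any kernels of finite support, suitable delays and latencies realize every run in continuous time. Our lower bounds therefore persist if spikes may also overtake one another or take effect gradually.

### 3.2 Gain and Soundness

A network with output neuron $o$ *computes* $f:\{0,1\}^n\to\{0,1\}$ if two conditions hold. Every run extends to a silent state without further input events, and $\kappa_o=f(x)$ in every reachable silent state. In particular, $f(0)=0$.

**Definition 3.1 (Gain).** Counting input events as spikes, the *gain* of a network is
$$\Gamma=\sup\frac{\text{number of spikes}}{\text{number of input events}},$$
where the supremum is over runs with at least one input event.

Without a clock, a receiver does not know when the network has settled and may act on an output spike at once. This motivates a mild requirement on transients.

**Definition 3.2 (Soundness).** At any point of a run, let $\chi\in\{0,1\}^n$ mark the inputs that have fired at least once. A network computing a monotone $f$ is *sound* if $\kappa_o\ge1$ always implies $f(\chi)=1$.

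A sound network may act on outdated evidence, but it may not raise an alarm that all evidence seen so far would fail to justify. Every excitatory network computing $f$ is sound: by induction on moves, its levels stay at or below those of a reachable silent state for input $\chi$.

## 4 Exponential Spike Cost under Temporal Variability

We first show how delays multiply an oscillation in an arbitrary network. We then exhibit a function for which this multiplication cannot be avoided.

### 4.1 Ranges and Bursts

Fix $\chi\in\{0,1\}^n$. Define integer intervals by $I_k^t=[0,\chi_k]$ for inputs, $I_i^0=\{0\}$ for neurons, and
$$I_i^{t+1}=\Big[\phi_i\Big(\sum_{e:j\to i}\min_{I_j^t}\psi_e\Big),\ \phi_i\Big(\sum_{e:j\to i}\max_{I_j^t}\psi_e\Big)\Big].\tag{1}$$
These intervals grow with $t$ and stabilize at *ranges* $I_j(\chi)$. For the all-ones $\chi$, write $I_j$ for the range and $t_0$ for the stabilization time.

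Suppose node $j$ oscillates between levels $a$ and $b$. We call this a *burst*. By stalling the other synapses of a receiving neuron, delays determine which of its thresholds the burst crosses. For $e:j\to i$, let $Z_e$ be the set of total charges that the other synapses into $i$ supply when each holds a value in the range of its source.

For $a,b\in I_j$, define the *burst cost* by
$$\rho_j(a,b)=|a-b|+\sum_{e\text{ out of }j}c_e(a,b),\tag{2}$$
$$c_e(a,b)=\max_{z\in Z_e}\rho_i\big(\phi_i(z+\psi_e(a)),\ \phi_i(z+\psi_e(b))\big).\tag{3}$$
We take the least solution in $\mathbb N\cup\{\infty\}$, which is the increasing limit of the iteration started from $|a-b|$. Put
$$G=\max_{k\text{ input}}\rho_k(0,1).$$

**Lemma 4.1 (Ranges and bursts are realizable).**

(a) *Over all runs in which only inputs with $\chi_k=1$ fire, node $j$ takes exactly the levels in $I_j(\chi)$.*

(b) *For every integer $1\le K\le G$ there is $H\le\mathrm{poly}(n,t_0,K)$ with the following property. For every integer $B\ge1$, some run has at most $H+2B$ input events and at least $2BK$ spikes. Hence $\Gamma\ge G$.*

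The difficulty is that different bursts need different side charges on the same order-preserving synapses. Appendix A.1 resolves this by giving each burst its own time slot.

For a monotone $f$, define on $f^{-1}(1)\times f^{-1}(0)$ the matrix
$$W(x,x')=\#\{k:x_k=1,\ x'_k=0\}.$$
A *rectangle* is a product subset of this domain.

**Lemma 4.2 (Small burst cost gives a small rectangle decomposition).** *If a sound network with $n\ge2$ inputs and $G<\infty$ computes $f$, there are weights $\lambda_R\ge0$ on rectangles such that*
$$\Big|\,G\,W-1-\sum_R\lambda_R\mathbf 1_R\Big|\le\frac18\tag{4}$$
*everywhere, and $\sum_R\lambda_R\le(nG)^{O(\log n)}$.*

The bound does not depend on the size of the network or the precision of its weights. The proof is in Appendix A.2.

### 4.2 A Function That Forces Exponential Gain

Let $d$ be even, and let $m+1$ be the least power of two exceeding $9d^2$. Arrange a set $V$ of *cells* in $d(d+1)$ rows of $m$ cells each. Add a row with a single root cell above them, and a final row of $m$ cells below them. Each cell contains
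$$M=\big(4|V|(m+1)\big)^4d^2$$
vertices. There is one input bit for each possible edge between vertices of consecutive rows, so $n=\Theta(d^{58})$.

Every vertex of the final row is *winning*. Any other vertex is winning if, for each cell of the next row, it has an edge to a winning vertex of that cell. Let $f_d=1$ when the first vertex of the root cell is winning.

**Lemma 4.3 (No small decomposition).** *If (4) holds for $f_d$ with nonnegative weights, then $G\ge2^{d-2}$ or $\sum_R\lambda_R>2^d/24$.*

The proof is in Appendix B.

**Theorem 4.4 (Exponential price of clockless computation).** *For all sufficiently large even $d$:*

(a) *A sound, acyclic, excitatory network with $O(n)$ neurons and synapses computes $f_d$. If it is allowed to fall silent between input events, it emits $O(n)$ spikes per event.*

(b) *Every sound network computing $f_d$ has*
$$\Gamma\ \ge\ G\ \ge\ 2^{n^{1/60}}.$$

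*Proof.* (a) The definition of $f_d$ is an AND–OR circuit with $O(n)$ wires, and each gate is a two-level neuron. After one event from a silent state, all level changes have the same sign. Each neuron therefore spikes at most once.

(b) We may assume $G<\infty$. By Lemmas 4.2 and 4.3, either $G\ge2^{d-2}$ or $(nG)^{O(\log n)}>2^d/24$. Since $n=\Theta(d^{58})$, both cases give $\log_2G=\Omega(d/\log d)$, which eventually exceeds $n^{1/60}$. Lemma 4.1(b) gives $\Gamma\ge G$. ∎

We have not optimized the exponent.

### 4.3 Implications and the Role of Timing Assumptions

**Fixed delays suffice.** A run may give each spike its own delay. For acyclic networks this freedom is unnecessary.

**Proposition 4.5 (Generic fixed delays).** *Give the synapses of an acyclic network positive delays that are linearly independent over $\mathbb Q$. Consider only runs with exactly these delays, leaving input times and neuron latencies arbitrary. Then Lemma 4.1(a) and the inequality $\Gamma\ge G$ still hold. Consequently Theorem 4.4(b) holds with soundness and gain measured on these runs alone.*

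Delays drawn from any joint density satisfy the hypothesis almost surely. The proof is in Appendix A.3.

**Polynomial timing spreads suffice for polynomial amplification.** Take $B=H$ in Lemma 4.1(b), and stop the run after $2BK$ spikes. It has at least $K/2$ spikes per event. Its number of moves is polynomial in $K$ and in the numbers of nodes, synapses and levels. If one move is executed per time unit, every waiting time in the run is bounded by that polynomial.

**Scope.** The theorem is a worst-case statement about inputs that may both rise and fall. It does not assert that typical streams are expensive. It shows that a polynomial energy guarantee for a sound network computing $f_d$ must assume something about timing or inputs, although its correctness guarantee need not.

## 5 Unit-Charge SNNs and Correspondence to Comparator Circuits

We now drop soundness and monotonicity of $f$, and ask exactly which functions are cheap.

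### 5.1 Exact Gain of Unit-Charge Networks

A *unit-charge network* has $\psi_e(v)=\pm v$ for all synapses, and $\phi_i(z+1)-\phi_i(z)\le1$ for all neurons and integers $z$. A delivery then carries one quantum and crosses at most one threshold. An integer weight $w$ is represented by $|w|$ parallel synapses, which models a kernel that releases its charge in separately delayed quanta.

**Theorem 5.1 (Exact gain).** *Every unit-charge network, acyclic or recurrent, satisfies $\Gamma=G$.*

The proof is in Appendix C.1.

### 5.2 From Low Gain to Comparator Circuits and Back

A *comparator circuit* has wires initialized with literals $x_k$ or $\neg x_k$. Each gate replaces the values $p,q$ of two wires by $p\wedge q$ and $p\vee q$. One wire is the output. Computed values cannot be copied.

Let $C(f)$ be the least number of wires in a comparator circuit for $f$. Let $\Gamma(f)$ be the least gain of a unit-charge network computing $f$.

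**Theorem 5.2 (Spike cost is comparator circuit size).** *For every nonconstant $f:\{0,1\}^n\to\{0,1\}$ with $f(0)=0$,*
$$\frac1n\sqrt{C(f)/2}\ \le\ \Gamma(f)\ \le\ 2\,C(f)^3.$$
*The upper bound holds for an acyclic network of $O(C(f)^2)$ neurons with at most three levels each.*

*Proof sketch.* A three-level neuron adds two bits, and two further neurons read its thresholds. This realizes a comparator without multiplying spikes. Conversely, represent each bit $[\kappa_j\ge\ell]$ by $\rho_j(\ell-1,\ell)$ copies. Equations (2) and (3) supply enough copies to update every neuron by sorting. Appendix C.2 gives the details.

**Remark 5.3 (The class of cheap functions).** Polynomial gain corresponds exactly to nonuniform CC, and recurrence, extra levels and unlimited size do not enlarge this class. It contains directed reachability and decision versions of stable matching and greedy matching (Mayr and Subramanian, 1992). Uniform CC is conjectured to be strictly smaller than P (Cook et al., 2014).

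**Remark 5.4 (Why soundness is assumed).** By Theorem 5.2, removing soundness from Theorem 4.4(b) would give an exponential lower bound for general comparator circuits, and hence for formulas, computing a function in P. Even a superpolynomial bound of this kind is a major open problem.

## 6 Conclusion

Charge conservation removes the effect of timing from the output, but it cannot remove it from the cost. Some functions with linear-size networks force exponentially many spikes per event on every sound implementation. In the unit-charge setting, the networks with polynomial energy guarantees have exactly the power of comparator circuits, which suggests sorting-based architectures for clockless hardware. It remains open whether this correspondence extends to real weights delivered in one piece, and what the optimal expected cost is under a given delay distribution.

## A Proofs about Bursts

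### A.1 Proof of Lemma 4.1

By induction on moves and the stability of (1), a run confined to $\chi$ keeps all levels and delivered values in their ranges. It remains to construct runs.

**Trains.** A *pass* on an interval is a walk with unit steps that stays in the interval and leads from one end to the other. On a one-point interval, a pass is empty. A *train* is a sequence of consecutive passes, alternately upward and downward, beginning upward.

We build the run in rounds $0,1,2,\dots$. In each round, every permitted input flips $L$ times, where $L$ is even. In round $t+1$ we deliver exactly the changes emitted in round $t$. After each delivery, the receiving neuron spikes until it reaches its target.

Fix $\Delta\ge1$. We claim that in round $t$ each node $j$ can emit a train of $L-t\Delta$ passes on $I_j^t$, as long as this number is positive. This is clear for inputs and for $t=0$.

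For the inductive step at neuron $i$, choose for each incoming synapse an offset $\delta_e\in[0,\Delta]$, even if $s_e=+$ and odd otherwise. Deliver on $e$ everything that precedes pass $\delta_e+1$. Every incoming synapse now supplies its minimum charge.

In *slot* $p=1,\dots,L-(t+1)\Delta$, deliver pass $p+\delta_e$ on every $e$, in any interleaving. All these synapses supply their maximum after an odd slot, and their minimum after an even slot. By (1), neuron $i$ makes one pass on $I_i^{t+1}$ per slot. Finally deliver the remaining changes from round $t$. This proves the claim, and taking $L$ large proves (a).

**The burst tree.** Let $\chi$ be all ones, and choose an input $k$ with $\rho_k(0,1)\ge K$. Unfold (2) and (3) into a tree with root $(k,0,1)$. A vertex $(j,a,b)$ has weight $|a-b|$. For each $e:j\to i$ it has a child
$$\big(i,\ \phi_i(z+\psi_e(a)),\ \phi_i(z+\psi_e(b))\big)$$
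for a chosen $z\in Z_e$. Some finite iterate of the recursion is at least $K$, so some finite tree of this kind has total weight at least $K$.

Vertices of weight zero have only descendants of weight zero, and we delete them. We then keep a rooted subtree with at most $K$ vertices and weight at least $K$. Its depth is less than $K$.

**Routing.** Set $\Delta=2K^2+2$ and $L=(t_0+2K)\Delta+2$. Say that a pass *carries* $(j,a,b)$ if it contains $B$ round trips between $a$ and $b$. We arrange that in round $t_0+r$ each tree vertex of depth $r$ is carried by its own *marked* pass. All marked passes of that round will have numbers in $[(K-r)\Delta+1,\ K\Delta+1]$.

For $r=0$, insert $2B$ extra flips into pass $K\Delta+1$ of input $k$.

For the inductive step at neuron $i$, consider on each incoming synapse the marked passes whose child along that synapse was kept. There are at most $K$ such passes in total. Choose the offsets one at a time so that these passes fall in distinct slots. At most $K^2$ values are forbidden at each choice, and at least $K^2+1$ values have the required parity. Pass numbers decrease by at most $\Delta$, and the choice of $L$ ensures that all these slots exist.

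Consider a slot containing such a pass on $e$. First advance the other synapses within their passes to values that produce the chosen $z$. This is possible because a pass visits its whole range. Then deliver the pass on $e$, and afterwards finish the other passes. The resulting pass of $i$ carries the child.

The marked passes are disjoint and contain at least $2BK$ spikes. There are at most $H+2B$ input events, where $H=nL(t_0+K)$. Letting $B\to\infty$ gives $\Gamma\ge K$. ∎

### A.2 Proof of Lemma 4.2

By induction on the iteration defining $\rho$, each $\rho_j$ and each $c_e$ is symmetric, vanishes when $a=b$, and satisfies the triangle inequality. Each is also nondecreasing as the interval between its arguments grows. For an interval $I$, write $\rho_j(I)$ and $c_e(I)$ for the values at its endpoints, and $|I|$ for its length.

**Step 1: the relevant part of the network is small.** Take $\chi$ all ones in (1). Move the synapses into $i$ from minimum to maximum charge, one at a time. The triangle inequality and (3) give
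$$\rho_i(I_i^{t+1})\le\sum_{e:j\to i}c_e(I_j^t).$$
Let $\Phi_t$ be the sum of $\rho_i(I_i^t)$ over neurons. Summing over $i$ and using (2),
$$\Phi_{t+1}+\sum_{j\text{ node}}|I_j^t|\ \le\ \Phi_t+nG.$$
Since $\Phi_0=0$, we get $\Phi_t\le tnG$. At $t=t_0$ the two $\Phi$ terms cancel, so $\sum_j|I_j|\le nG$. Some neuron's interval grows at every step before $t_0$, so $t_0\le nG-n$. Hence
$$\sum_j|I_j|\le nG,\qquad \sum_j\rho_j(I_j)\le(nG)^2.\tag{5}$$

By (2) and (5), at most $(nG)^2$ synapses $e:j\to i$ have $c_e(I_j)>0$. Within the ranges, the value on any other synapse never affects a target. We fix those values at zero and omit them from all sums below.

**Step 2: a flow identity.** Fix $x\in f^{-1}(1)$ and $x'\in f^{-1}(0)$. Let $a_j^+,a_j^-$ be the upper and lower ends of $I_j(x)$, and let $b_j^+,b_j^-$ be those of $I_j(x')$. For each sign $\varepsilon$, stability of (1) gives
$$a_i^\varepsilon=\phi_i\Big(\sum_{e:j\to i}\psi_e(a_j^{\varepsilon s_e})\Big),$$
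and likewise for $b$. Correctness, soundness and Lemma 4.1(a) give $a_o^+\ge1$ and $b_o^+=0$.

Let $\rho_j^\varepsilon(a,b)$ equal $\rho_j(a,b)$ when $\varepsilon(a-b)>0$, and zero otherwise. Define $c_e^\varepsilon$ in the same way. We have
$$\rho_j^\varepsilon(a,c)\le\rho_j^\varepsilon(a,b)+\rho_j^\varepsilon(b,c).\tag{6}$$
This follows from the triangle inequality if $b$ lies between $a$ and $c$, and from monotonicity in the interval otherwise.

For a node $j$ and a synapse $e$ out of $j$, put
$$D_j^\varepsilon=\rho_j^\varepsilon(a_j^\varepsilon,b_j^\varepsilon),\qquad F_e^\varepsilon=c_e^\varepsilon(a_j^\varepsilon,b_j^\varepsilon),\qquad E_j^\varepsilon=\max\{0,\varepsilon(a_j^\varepsilon-b_j^\varepsilon)\}.$$
By (2), $D_j^\varepsilon=E_j^\varepsilon+\sum_{e\text{ out of }j}F_e^\varepsilon$. For an input, $D_k^-=0$ and $D_k^+=\rho_k(0,1)[x_k>x'_k]$. Summing over all nodes and both signs yields
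$$GW-1=\sum_k\big(G-\rho_k(0,1)\big)[x_k>x_k']+\Big(\sum_{j,\varepsilon}E_j^\varepsilon-1\Big)+\sum_{i,\varepsilon}\Big(\sum_{e\text{ into }i}F_e^{\varepsilon s_e}-D_i^\varepsilon\Big).\tag{7}$$
The terms of the first sum are nonnegative. So are those of the second, once the $-1$ is absorbed into $E_o^+\ge1$.

For the third sum, fix $i$ and $\varepsilon$. Number the synapses into $i$ as $1,\dots,r$, with sources $j(1),\dots,j(r)$, and set
$$p_t=\phi_i\Big(\sum_{e\le t}\psi_e(a_{j(e)}^{\varepsilon s_e})+\sum_{e>t}\psi_e(b_{j(e)}^{\varepsilon s_e})\Big).$$
Then $p_0=b_i^\varepsilon$ and $p_r=a_i^\varepsilon$. The corresponding bracket in (7) therefore equals
$$\sum_{t=1}^r\Big(F_t^{\varepsilon s_t}+\rho_i^\varepsilon(p_{t-1},p_0)-\rho_i^\varepsilon(p_t,p_0)\Big).\tag{8}$$
By (3) and monotonicity, $\rho_i^\varepsilon(p_t,p_{t-1})\le F_t^{\varepsilon s_t}$. Together with (6), this shows that every summand of (8) is nonnegative.

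**Step 3: rectangles.** Discard terms that vanish identically. By (5), $GW-1$ is now a sum of $(nG)^{O(1)}$ nonnegative terms, each at most $2(nG)^2$.

Each term is determined by at most five integers, each with at most $nG+1$ possible values. Each of these integers depends on $x$ alone, depends on $x'$ alone, or has the form $\phi_i(\alpha(x)+\beta(x'))$. Split each term according to their values. Then $GW-1$ is a nonnegative combination, of total weight at most $\Lambda=(nG)^{O(1)}$, of indicators of events. Since $\phi_i$ is monotone, each event is a rectangle intersected with at most four comparisons between a real function of $x$ and a real function of $x'$.

Replacing the reals by their ranks turns each comparison into one between $(n+1)$-bit integers. Two parties with public coins can decide such a comparison with error $1/3$ using $O(\log n)$ bits (Nisan, 1993). By repetition, they can decide each event with error $1/(8\Lambda)$ using $O(\log n\log(nG))$ bits.

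A deterministic protocol of cost $c$ accepts on a disjoint union of at most $2^c$ rectangles. Averaging over the coins, an acceptance probability is a nonnegative combination of rectangles of total weight at most $2^c$. Replacing each event by its acceptance probability proves (4), with total weight $(nG)^{O(\log n)}$. ∎

### A.3 Proof of Proposition 4.5

Let $\tau_e$ be the delay of $e$, and let $\tau(P)$ be the total delay of a path $P$. A *site* is a pair $(j,t)$ of a node and a time. The predecessors of $(i,t)$ are the sites $(j,t-\tau_e)$ for $e:j\to i$.

Take a finite set of sites closed under predecessors, and start the run before all their times. Give each site a window $[t,t+\epsilon]$, with $\epsilon$ so small that windows of the same node are disjoint. Let nodes change level only in their windows. As functions of the offset within the windows, the sites form an acyclic network with zero delays. Its inputs can be set independently, and its neurons can be halted at will.

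The ancestors of a site form a tree, because distinct paths into a node have distinct delays. By induction on this tree, a site of $j$ can be driven to either end of $I_j(\chi)$ using only inputs in $\chi$, whatever the levels at the start of the windows. It can therefore be halted at any level in between. This proves Lemma 4.1(a).

Now take the burst tree of Appendix A.1. Place the vertex reached by a path $P$ at time $\tau(P)$. If $P$ ends with $e:j\to i$, each other synapse $e':j'\to i$ defines a *side site* $(j',\tau(P)-\tau_{e'})$, which must hold a prescribed level.

This side site and its ancestors have times $\tau(P)-\tau(Q)$, where $Q$ is a path ending with $e'$. The coefficient of $\tau_{e'}$ in such a time is $-1$, so none of them is a burst site. If one is a side site for a pair $(P',e'')$, linear independence forces $e''=e'$. Acyclicity then gives $Q=e'$, and so $P'=P$.

We can thus drive the side sites to their prescribed levels one at a time, halting each in turn. The number of input events this takes is independent of $B$. Flipping the root $2B$ times, and letting the burst sites reach their targets after each flip, produces at least $2BK$ spikes. Hence $\Gamma\ge G$. The proof of Theorem 4.4(b) uses the freedom of timing only through these two facts. ∎

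## B Proof of Lemma 4.3

We use two standard results.

**Hypercontractivity** (O'Donnell, 2014, Chapter 9). A polynomial $F$ of degree at most $k$ in independent uniform signs satisfies $\|F\|_q\le(q-1)^{k/2}\|F\|_2$ for $q\ge2$.

**Discrete Markov inequality** (Ehlich–Zeller and Rivlin–Cheney; see Nisan and Szegedy, 1994). Suppose a real polynomial takes values in $[0,b]$ at $0,1,\dots,m$, and its derivative has absolute value at least $c>0$ somewhere in $[0,m]$. Then its degree is at least $\sqrt{cm/(c+b)}$.

### B.1 Labelings

Let $\Sigma=\{\bot,1,\dots,m\}$. In a labeling $\omega\in\Sigma^V$, the label $c\ne\bot$ is a pointer to cell $c$ of the next row. The root always has label $1$, and the final row always has labels $\bot$. Let $w(\omega)$ be the number of cells that point to a cell labeled $\bot$.

A *term* is the indicator that at most $d$ given cells of $V$ have given labels. A *conical junta* is a nonnegative combination of terms.

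Let $\xi\in[M]^V$ select one vertex in each cell, and let $\eta\in(\Sigma^M)^V$ label every vertex. Outside $V$, select the first vertex of each cell and give all its vertices the fixed label of the cell. Define two inputs:

- $x(\xi)$ contains exactly the edges between selected vertices of consecutive rows.
- $x'(\eta)$ contains all edges except those from a vertex labeled $c\ne\bot$ to a vertex labeled $\bot$ in cell $c$ of the next row.

By induction upward from the final row, every selected vertex wins in $x(\xi)$, and only vertices labeled $\bot$ win in $x'(\eta)$. So $f_d(x(\xi))=1$ and $f_d(x'(\eta))=0$. Moreover,
$$W(x(\xi),x'(\eta))=w(\omega),\qquad\text{where }\omega_u=\eta_u[\xi_u].$$

Each rectangle $R$ pulls back to a product set $X\times Y$ of pairs $(\xi,\eta)$. Let $P_R(\omega)$ be its probability when $\xi$ is uniform and $\eta$ is uniform subject to $\eta_u[\xi_u]=\omega_u$ for all $u\in V$. Averaging (4) gives
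$$\Big|G\,w(\omega)-1-\sum_R\lambda_RP_R(\omega)\Big|\le\frac18.\tag{9}$$

### B.2 Rectangles Are Close to Conical Juntas

**Lemma B.1.** *Each $P_R$ is within $3\cdot2^{-d}$ of a conical junta, uniformly in $\omega$.*

*Proof.* We partition $X$ as follows. While the remaining set $X'$ has density greater than $M^{-d/4}$, choose an inclusion-maximal $S\subseteq V$ for which some $\alpha$ satisfies
$$\Pr_{\xi\in X'}[\xi_S=\alpha]\ge M^{-|S|/2}.$$
The empty set qualifies, so such an $S$ exists. Remove the part $X''=\{\xi\in X':\xi_S=\alpha\}$.

Its density $\pi$ satisfies $M^{-|S|}\ge\pi>M^{-d/4-|S|/2}$, so $|S|<d/2$. By maximality, any $k$ coordinates outside $S$ take any given values with probability at most $M^{-k/2}$ in $X''$. The final remainder contributes at most $M^{-d/4}\le2^{-d}$ to $P_R$.

Fix a part and a value $\zeta$ of $\omega_S$. Let $\eta$ be uniform subject only to $\eta_u[\alpha_u]=\zeta_u$ for $u\in S$. Identify $\Sigma$ with a power of $\mathbb Z_2$, and expand the density $\prod_{u\notin S}|\Sigma|\,\mathbf 1[\eta_u[\xi_u]=\omega_u]$ in characters $\gamma=(\gamma_u)_{u\notin S}$. When $\omega_S=\zeta$, the part contributes
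$$\pi\sum_\gamma h_\gamma\,\gamma(\omega),\qquad h_\gamma=\mathbb E_\eta[\mathbf 1_YF_\gamma],\qquad F_\gamma(\eta)=\mathbb E_{\xi\in X''}\prod_{u\notin S}\gamma_u(\eta_u[\xi_u]).$$
The trivial character has coefficient $\beta=\Pr[\eta\in Y]$. Put $\beta'=\max\{\beta,2^{-d}\}$, so that $\beta^{1-1/d}\le2\beta'$.

Suppose $\gamma$ has $|\gamma|=k\ge1$ nontrivial coordinates. Then $F_\gamma$ is a polynomial of degree $k$ in the independent uniform signs $\gamma_u(\eta_u[a])$ of those coordinates. Its coefficients are the probabilities of the values of these $k$ coordinates of $\xi$, so $\|F_\gamma\|_2^2\le M^{-k/2}$. Hölder's inequality and hypercontractivity give
$$|h_\gamma|\le\beta^{1-1/d}\|F_\gamma\|_d\le2\beta'd^{k/2}M^{-k/4}.$$
There are at most $(|V||\Sigma|)^k$ such characters. By the choice of $M$,
$$\sum_{|\gamma|=k}|h_\gamma|\le2\beta'4^{-k}.$$

Replace the constant coefficient by $\beta'$ and drop all characters with $|\gamma|>d/2$. This changes $\sum_\gamma h_\gamma\gamma$ by at most $2\cdot2^{-d}$. The result equals
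$$\Big(\beta'-\sum|h_\gamma|\Big)+\sum|h_\gamma|\big(1+\operatorname{sgn}(h_\gamma)\gamma\big),$$
where both sums are over $1\le|\gamma|\le d/2$. Since $\sum|h_\gamma|\le2\beta'/3$, this is a sum of nonnegative functions of at most $d/2$ cells each.

Multiply by $\pi\,\mathbf 1[\omega_S=\zeta]$, and sum over all $\zeta$ and all parts. We obtain a conical junta. The densities $\pi$ sum to at most one, so the total error is at most $3\cdot2^{-d}$. ∎

### B.3 Conical Juntas Force Exponential Growth

The next argument adapts the stage-by-stage amplification of Göös et al. (2022).

**Lemma B.2.** *If a conical junta $J$ satisfies $|Gw-1-J|\le1/4$ everywhere, then $G\ge2^{d-2}$.*

*Proof.* Divide the rows of $V$ into $d$ *stages* of $d+1$ rows each. Within a stage, independent uniform bijections between consecutive rows split the cells into $m$ disjoint paths. Let $e_1=1$, and let $e_2,\dots,e_{d+1}$ be independent and uniform in $[m]$.

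Given $K_1,\dots,K_t\in[m]$, define a random labeling. In each stage $s\le t$, activate the *entry path*, which starts at cell $e_s$, together with $K_s-1$ other paths chosen uniformly. An active cell points to its successor, and an active cell in the last row of stage $s$ points to $e_{s+1}$. All other cells of $V$ have label $\bot$. Then $w=K_t$.

Suppose $K_1,\dots,K_{t-1}$ have been chosen, and write $\mathbb E_K$ for expectation with $K_t=K$. Let $J_t$ be the part of $J$ whose terms require no pointer in the last row of stage $t$. Define
$$A_t(K)=1+\mathbb E_KJ_t,\qquad q_t(K)=GK-\mathbb E_K[J-J_t].$$
The hypothesis gives $|q_t-A_t|\le1/4$. Since $A_t\ge1$,
$$\tfrac34A_t(K)\le q_t(K)\le\tfrac54A_t(K)\qquad(1\le K\le m).\tag{10}$$

**$q_t$ extends to a polynomial of degree at most $d$ that vanishes at zero.** Consider a term of $J-J_t$. It reads the last row of stage $t$, and it misses some other row $r$ of that stage. Condition on all randomness except the active set in the first row of the stage and the bijection leaving row $r$. The active set in row $r+1$ is then a uniform $K$-subset, independent of the active set in the first row.

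The term may now be impossible for every $K$. Otherwise, above row $r$ it requires $a$ given non-entry paths to be active and $b$ to be inactive. Below row $r$ it requires $a'\ge1$ given paths to be active and $b'$ to be inactive. Here $a+b+a'+b'\le d$. Writing $(y)_a$ for the falling factorial, its conditional probability is
$$\frac{(K-1)_a\,(m-K)_b}{(m-1)_{a+b}}\cdot\frac{(K)_{a'}\,(m-K)_{b'}}{(m)_{a'+b'}}.$$
This polynomial has degree at most $d$ and is divisible by $K$. Averaging and summing over terms proves the claim.

**Growth within a stage.** By the mean value theorem, the derivative of $q_t$ equals $q_t(1)$ somewhere in $[0,1]$. The discrete Markov inequality gives some $K_t\in[m]$ with
$$q_t(K_t)\ge(m/d^2-1)\,q_t(1)\ge8\,q_t(1).$$
Fix this $K_t$. By (10), $A_t(K_t)\ge4A_t(1)$.

**Passing to the next stage.** Activate the entry path of stage $t+1$, which corresponds to $K_{t+1}=1$. Consider a term of $J_t$ that held with positive probability before this activation. It requires only labels $\bot$ from the last row of stage $t$ onward, so it also belongs to $J_{t+1}$.

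Whether it held is independent of $e_{t+1}$ and of the bijections in stage $t+1$. Each cell of that stage lies on the new path with probability $1/m$. So the term continues to hold with conditional probability at least $1-d/m\ge1/2$. Therefore
$$A_{t+1}(1)\ge\tfrac12A_t(K_t)\ge2A_t(1).$$

It follows that $A_d(1)\ge2^{d-1}$, and $G\ge q_d(1)\ge\frac34A_d(1)\ge2^{d-2}$. ∎

**Proof of Lemma 4.3.** Suppose $\sum_R\lambda_R\le2^d/24$. Replace each $P_R$ in (9) by the conical junta of Lemma B.1. The additional error is at most $1/8$, so Lemma B.2 gives $G\ge2^{d-2}$. ∎

## C Proofs for Unit-Charge Networks

For $\ell-1,\ell\in I_j$, write $g(j,\ell)=\rho_j(\ell-1,\ell)$. If $G$ is finite, so are all these numbers, by (5). The proof of (5) did not use soundness.

### C.1 Proof of Theorem 5.1

By Lemma 4.1, it suffices to prove $\Gamma\le G$ when $G<\infty$. In a given run, let $N(j,\ell)$ count the steps of $\kappa_j$ between $\ell-1$ and $\ell$.

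The level and the target of a neuron start equal, and the level moves only toward the target. So the level crosses any boundary at most as often as the target does.

A delivery on $e$ between $\ell-1$ and $\ell$ moves the target across at most one boundary. By (3), that boundary has $g$-value at most $c_e(\ell-1,\ell)$. Using (2),
$$\sum_{i\text{ neuron}}\sum_\ell g(i,\ell)N(i,\ell)\ \le\ \sum_{j\text{ node}}\sum_\ell\big(g(j,\ell)-1\big)N(j,\ell).$$
Rearranging gives
$$\sum_{j,\ell}N(j,\ell)\le\sum_{k\text{ input}}g(k,1)N(k,1),$$
which is at most $G$ times the number of input events. ∎

### C.2 Proof of Theorem 5.2

**From comparator circuits to SNNs.** Let $C=C(f)$. Every comparator circuit with $C$ wires has an equivalent one with $C$ wires and at most $C(C-1)/2$ gates (Gál and Robere, 2020; see Cavalar and Lu, 2021, Lemma 8).

Replace a gate on signals $p,q$ by a neuron with target $h=p+q$, followed by two neurons with targets $[h\ge1]$ and $[h\ge2]$. A negated literal is read through an inhibitory synapse. Add a neuron that copies the output wire, and shift all coordinates by their values at $x=0$. The result is an acyclic unit-charge network computing $f$.

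The adding neuron spikes at most as often as $p$ and $q$ together. Its two successors respond to different boundaries, so together they spike at most as often as it does. Hence, in a run with $E$ input events, the $C$ signals present after any number of gates change at most $CE$ times in total. Each gate costs at most $2CE$ spikes, so
$$\Gamma\le1+C^2(C-1)+C\le2C^3.$$

**One neuron by sorting.** Now take a unit-charge network for $f$ with $\Gamma=G<\infty$, and fix a neuron $i$. For each incoming synapse $e$, let $r_e$ be the length of the range of its source. Let $u_e\in[0,r_e]$ be the charge it supplies above its minimum. Put $u=\sum_eu_e$ and $r=\sum_er_e$.

For $1\le\ell\le r_e$, give the bit $[u_e\ge\ell]$ the *window* $[\ell,\ \ell+r-r_e]$. Each nonconstant target bit $[\phi_i\ge h]$ equals $[u\ge a_h]$, with distinct $a_h\in[1,r]$. The other synapses can supply every value from $0$ to $r-r_e$. By (3), the cost $c_e$ of the step corresponding to $[u_e\ge\ell]$ is therefore the largest $g(i,h)$ with $a_h$ in its window, or zero if there is none.

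For each integer $q\ge1$, let $\mathcal A_q=\{a_h:g(i,h)\ge q\}$. Use comparators to sort one copy of every bit whose window meets $\mathcal A_q$. Over all $q$, the number of copies of a bit that we use is exactly the cost $c_e$ of its step.

We claim that this sort outputs $[u\ge a]$ for every $a\in\mathcal A_q$. Each omitted bit is either *low*, with its window below $a$, or *high*, with its window above $a$. Let $\nu$ be the number of low bits, and let $u'$ be the number of ones among the sorted bits.

- Suppose $u\ge a$. Then at least $a$ ones are not high. This is clear if no high bit is one. Otherwise, the first $a$ bits of the synapse of such a bit are ones and are not high. Hence $u'\ge a-\nu$.
- Suppose $u<a$. Then at least $r-a+1$ zeros are not low. This is clear if no low bit is zero. Otherwise, the last $r-a+1$ bits of the synapse of such a bit are zeros and are not low. Hence $u'\le(r-\nu)-(r-a+1)<a-\nu$.

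So $[u\ge a]=[u'\ge a-\nu]$. Distinct $a$ give distinct nonconstant functions, and these therefore appear on distinct output wires. Over all $q$, we obtain $g(i,h)$ copies of each target bit. Complementing the inputs and exchanging $\wedge$ with $\vee$ gives as many copies of its complement.

**From SNNs to comparator circuits.** Given $x$, consider the run that first switches on its inputs and then proceeds in rounds. Each round delivers all pending changes and then brings every neuron to its target. This run has at most $nG$ spikes, and a round without spikes ends in a silent state. After $nG$ rounds, the output level is therefore $f(x)$.

We simulate these rounds, keeping $g(j,\ell)$ copies of each bit $[\kappa_j\ge\ell]$ and of its complement. Neuron bits start as constants, and input bits are supplied by fresh literal wires in every round. Each bit $[u_e\ge\ell]$ is one of the stored bits or its complement.

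By (2), the sorting constructions for all neurons together consume $g(j,\ell)-1$ copies of each stored bit and of its complement. They produce all the copies needed for the next round.

The simulation uses at most $2nG$ literal wires per round, and so at most $2(nG)^2$ in total. A comparator with a constant input either exchanges its wires or does nothing, so constant wires can be removed. Thus $C(f)\le2(n\Gamma)^2$. ∎
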